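# The error distribution in the LMS transformation model: identification, efficient estimation and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the model $\Lambda_{\theta(X)}(Y)=m(X)+\sigma(X)\varepsilon$, in which the Box–Cox power $\theta$, the location $m$ and the scale $\sigma$ are unknown functions of a $d$-dimensional covariate, and $\varepsilon$ is independent of $X$. It is the LMS model used for growth charts, with the error distribution $F$ left unspecified. If $\varepsilon$ has at least four support points, we show that $F$ is identified up to location and scale exactly when $\kappa=\theta\sigma/(1+\theta m)$ is not constant.

The other results assume that $\log Y$ is bounded, that the design density is bounded above and below, that the curves have known Hölder smoothness $s$, and that $F$ has sufficiently many derivatives and a positive central density. For $s>d/4$ we construct an estimator that converges weakly at rate $\sqrt n$ and is semiparametrically efficient whenever $F$ is identified. For $s<d/4$ no estimator is uniformly $\sqrt n$-consistent. For $s>d/4$ we also show that the minimax rate is $\min\{1,\ n^{-1/2}\delta^{-1}+n^{-1}\delta^{-2-d/(2s)}\}$, where $\delta$ is a small lower bound on the standard deviation of $\log(1+\kappa(X))$. This rate is attained without knowing $\delta$.

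## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations of a pair $(X,Y)$, with $X\in[0,1]^d$ and $Y>0$, such that
$$\Lambda_{\theta(X)}(Y)=m(X)+\sigma(X)\varepsilon. \tag{1.1}$$
Here $\Lambda_\theta(y)=(y^\theta-1)/\theta$, with $\Lambda_0=\log$, is the family of Box and Cox (1964). The functions $\theta$, $m$ and $\sigma>0$ are unknown. The error $\varepsilon$ is independent of $X$ and is located so that zero is one of its quantiles. Our target is its distribution function $F$.

With $L=\theta$, $M=\Lambda_\theta^{-1}(m)$ and $S=\sigma/(1+\theta m)$, the model reads $\varepsilon=\{(Y/M)^L-1\}/(LS)$. This is the LMS model of Cole (1988) and Cole and Green (1992), a standard tool for age-specific reference centiles. There $F$ is taken to be normal. That cannot be exact unless $\theta\equiv0$, since $\Lambda_\theta$ does not map onto $\mathbb R$. Other parametric error laws were proposed by Rigby and Stasinopoulos (2004) and Yee (2004).

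Work with an unspecified $F$ has used one transformation for all covariate values. Without a transformation, see Heagerty and Pepe (1999), Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). Our starting point is Heuchenne, Samb and Van Keilegom (2015). They proved weak convergence of the residual distribution function for an unknown constant $\theta$ and constant $\sigma$, using the estimator of Linton, Sperlich and Van Keilegom (2008). Neumeyer, Noh and Van Keilegom (2016) allowed $\sigma$ to vary. Chiappori, Komunjer and Kristensen (2015), Colling and Van Keilegom (2019) and Kloodt (2020) treat nonparametric transformations, again not depending on $x$. We know of no earlier result on the identification or estimation of an unspecified $F$ in (1.1).

The difficulty is that, at any single $x$, a change of power can be absorbed by a change of $F$. We show that four conditional quantiles resolve this ambiguity. After a normalization, a candidate value for one quantile of $F$ determines the power curve from three of them. If the candidate is wrong, the fourth conditional quantile of the resulting residual is a strictly monotone function of $\kappa(x)=L(x)S(x)$. This gives global identification, and it reduces estimation to a scalar instrumental variable equation.

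We use several known ideas. Quadratic corrections that reach smoothness $d/4$ appear in Birgé and Massart (1995) and Robins et al. (2008). Our version uses independent undersmoothed fits, as in Newey and Robins (2018). The split-sample instrument follows Angrist and Krueger (1995), and the use of a growing number of moment restrictions for efficiency follows Chamberlain (1987). The lower bounds adapt the random signs of Ingster (1987) and the clustering argument of Shen et al. (2020). The second term of our rate parallels the many weak instruments phenomenon studied by Mikusheva and Sun (2022).

Section 2 defines the estimators. Section 3 gives the assumptions and results, which are proved in Section 4 and two appendices.

## 2 The estimators

Put $W=\log Y$ and let $G_x$ be the distribution function of $W$ given $X=x$. We normalize $\varepsilon$ by $F^{-1}(1/5)=0$ and $F^{-1}(4/5)=1$, and write $\beta=F^{-1}(2/5)$ and $\beta'=F^{-1}(3/5)$. Let
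$$T_\lambda(v)=\frac{e^{\lambda v}-1}{e^\lambda-1},\qquad T_0(v)=v .$$
Given $X$, the error is an increasing affine function of $\Lambda_{\theta(X)}(e^W)$. Hence (1.1) is equivalent to
$$\varepsilon=T_{\lambda(X)}\Big(\frac{W-a(X)}{b(X)}\Big), \tag{2.1}$$
where $a(x)=G_x^{-1}(1/5)$, $b(x)=G_x^{-1}(4/5)-a(x)$ and $\lambda=\theta b=\log(1+\kappa)$.

Let $G$ be a function that crosses the levels $j/5$ at points $Q_1<\dots<Q_4$, and put $r(G)=(Q_2-Q_1)/(Q_4-Q_1)$. For $\gamma\in(0,1)$, Proposition 4.1 gives a unique $\mu$ with $T_\mu(r(G))=\gamma$. Define
$$R_{G,\gamma}(w)=T_\mu\Big(\frac{w-Q_1}{Q_4-Q_1}\Big),\qquad \Psi_\gamma(G)=R_{G,\gamma}(Q_3),\qquad \Phi_{t,\gamma}(G)=G\big(R_{G,\gamma}^{-1}(t)\big).$$
We set $\Phi_{t,\gamma}=0$ or $1$ when $t$ is below or above the range of $R_{G,\gamma}$. By (2.1),
$$\Psi_\beta(G_x)=\beta',\qquad \Phi_{t,\beta}(G_x)=F(t)\qquad\text{for all }x. \tag{2.2}$$
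We estimate $\beta$ from the first identity and $F$ from the second.

**Step 1: conditional distributions.** Let $s>d/4$ be the smoothness in (A2) below. Fix $\nu\in(0,1/60]$ so small that
$$\frac{3s}{2s+d}\ge\frac12+19\nu,\qquad \frac{2s(1-30\nu)}d\ge\frac12+\nu,\qquad \frac{2s}{2s+d}\ge\frac{2s}{4s+d}+12\nu. \tag{2.3}$$
Fix an integer $q\ge s+6+1/\nu$. Let $K$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,q$. Put $g=n^{-\nu}$ and
$$Z_i(w)=\int_{-\infty}^{(w-W_i)/g}K(v)\,dv .$$

The *smoother of mesh $h$* cuts $[0,1]^d$ into cubes of side $h$ and fits a polynomial of degree $\lceil s\rceil-1$ by least squares on each. All meshes are rounded down to powers of $1/2$.

Split the sample into parts $I_0,I_1,I_2$ of size $\lfloor n/\log n\rfloor$, a part $I_3$ specified below, and a main part of size $N$. Averages and covariances over the main part are written $P_N$ and $\mathrm{cov}_N$. Let $\hat G_l(x)$ be the smoother of the functions $Z_i$, $i\in I_l$, with mesh $h_l$, where
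$$h_0=n^{-1/(2s+d)},\qquad h_1=h_2=n^{-(1-30\nu)/d}.$$

**Step 2: pseudo-observations.** For any of the functionals $\Theta$ above, set
$$\begin{aligned}\xi_i(\Theta)={}&\Theta(\hat G_0)+D\Theta(\hat G_0)[Z_i-\hat G_0]+\tfrac12D^2\Theta(\hat G_0)[Z_i-\hat G_0,\ \hat G_1+\hat G_2-2\hat G_0]\\&-\tfrac12D^2\Theta(\hat G_0)[\hat G_1-\hat G_0,\ \hat G_2-\hat G_0],\end{aligned} \tag{2.4}$$
where $D$ denotes differentiation in $G$ and each $\hat G_l$ is evaluated at $X_i$.

**Step 3: the instrumental equation.** Let $\Gamma=[1/(10B),1-1/(10B)]$, with $B$ as in Section 3.2. Given a function $z(x)$, define
$$\hat\gamma\in\arg\min_{\gamma\in\Gamma}\big|\mathrm{cov}_N(z,\xi(\Psi_\gamma))\big|,\qquad \hat F(t)=P_N\,\xi(\Phi_{t,\hat\gamma}). \tag{2.5}$$
We use two versions.

*The adaptive estimator $\hat F_A$.* Take $|I_3|=\lfloor n/2\rfloor$. Let $z_h$ be the smoother of mesh $h$, computed on $I_3$, whose responses are the first two terms of (2.4) for $\Theta=r$. With $h_*=n^{-2/(4s+d)}$, put
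$$\hat\delta^2=\max\{0,\mathrm{cov}_N(z_{h_*},\xi(r))\},\qquad \hat h=\min\big[1,\max\{h_*,(c_0\hat\delta)^{1/s}\}\big].$$
Here $c_0>0$ is a sufficiently small constant depending only on $s,d,B,K$. Then $\hat F_A$ is (2.5) with $z=z_{\hat h}$.

*The efficient estimator $\hat F_E$.* Take $I_3$ empty and compute (2.5) with $z(x)=r(\hat G_0(x))$. Let $(C_j,t_j)_{j\ge1}$ list all pairs of a dyadic cube and a rational number, and put $J=\lfloor\log n\rfloor$. On the main part of the sample define
$$\hat\iota_t=\xi(\Phi_{t,\hat\gamma})-\hat F(t),\qquad \hat D_t=\partial_\gamma\Phi_{t,\hat\gamma}(\hat G_0),\qquad \hat\psi=-\frac{(z-P_Nz)\{\xi(\Psi_{\hat\gamma})-P_N\xi(\Psi_{\hat\gamma})\}}{\mathrm{cov}_N(z,\partial_\gamma\Psi_{\hat\gamma}(\hat G_0))},$$
$$\hat\varphi_t=\hat\iota_t+(P_N\hat D_t)\hat\psi,\qquad \hat\zeta_j=(1_{C_j}-P_N1_{C_j})\hat\iota_{t_j}+\mathrm{cov}_N(1_{C_j},\hat D_{t_j})\hat\psi .$$
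With $\hat\zeta=(\hat\zeta_1,\dots,\hat\zeta_J)^\top$, set
$$\hat F_E(t)=\hat F(t)-P_N(\hat\varphi_t\hat\zeta^\top)\big\{P_N(\hat\zeta\hat\zeta^\top)+J^{-1}I\big\}^{-1}P_N\hat\zeta. \tag{2.6}$$
The correction uses the independence of $X$ and $\varepsilon$ at all quantile levels. If any quantity is undefined, the estimator is set to zero. This has vanishing probability in the theorems below.

## 3 Asymptotic results

### 3.1 Notations

Write $f=F'$, and let $\delta=\delta(P)$ be the standard deviation of $\lambda(X)$. Put
$$\delta_*=n^{-2s/(4s+d)},\qquad \Delta_n(\delta)=\min\Big\{1,\ \frac1{\delta\sqrt n}+\frac1{n\,\delta^{2+d/(2s)}}\Big\},\qquad \Delta_n(0)=1.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(F)$, and put $\mathsf S\omega=(f\omega)'/f$. Let $\mathcal V_\lambda$ be the three-dimensional space of functions $\omega$, on the range of $T_\lambda$, for which $\{1+(e^\lambda-1)t\}\omega''(t)$ is constant.

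Let $\mathcal H\subset L^2(F)$ be the orthogonal complement of the constants and of the functions $\mathsf S\omega$ with $\omega$ affine. Let $e_\lambda$ be a unit vector spanning $\mathsf S\mathcal V_\lambda\cap\mathcal H$. Define an operator on $\mathcal H$ by
$$\mathcal K\alpha=E\big[\langle\alpha,e_{\lambda(X)}\rangle e_{\lambda(X)}\big].$$
Finally, with $U_t(e)=1(e\le t)-F(t)$, let
$$\chi_t=U_t-f(t)\Big\{(1-t)\frac{U_0}{f(0)}+t\,\frac{U_1}{f(1)}\Big\}.$$
The letters $c,C$ denote positive constants that may change from line to line.

### 3.2 Technical assumptions

Fix $B\ge1$.

**(A1)** $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$.

**(A2)** $|\log Y|\le B$ and $b\ge1/B$. The functions $a,b,\lambda$ have Hölder norm of order $s$ at most $B$.

**(A3)** $F$ has $q$ continuous derivatives on $\mathbb R$, each bounded by $B$, and $f\ge1/B$ on $[0,1]$.

Let $\mathcal P$ be the set of laws satisfying (1.1) and (A1)–(A3).

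The design density need not be smooth, and $f$ need not be symmetric or unimodal. The number $q$ is large and we have not tried to reduce it. The assumptions imply that $f$ has compact support. Since $f'^2\le2\|f''\|_\infty f$, the function $\sqrt f$ is Lipschitz, and the scores $\mathsf S\omega$ in Section 3.1 belong to $L^2(F)$.

### 3.3 Main results

The first result needs none of (A1)–(A3). Its condition does not depend on the normalization of $\varepsilon$, because $-1/\kappa(x)$ is the finite endpoint, if any, of the range of $y\mapsto\{\Lambda_{\theta(x)}(y)-m(x)\}/\sigma(x)$.

**Theorem 3.1.** *Assume (1.1) with measurable $\theta,m,\sigma$, and let $\varepsilon$ have at least four support points.*

*(i) If $\kappa(X)$ is not almost surely constant, the law of $(X,Y)$ determines $\theta(X)$ almost surely, and $F$ up to location and scale.*

*(ii) If $\kappa(X)$ is almost surely constant, the normalized error distributions compatible with the law of $(X,Y)$ form a one-parameter family of distinct distributions.*

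*With exactly three support points, $F$ is never identified up to location and scale.*

For example, take the constant-power, constant-scale model of Heuchenne, Samb and Van Keilegom (2015), with $m(X)$ nondegenerate. If $\theta\ne0$, then $F$ stays identified when the power is allowed to vary. If $\theta=0$, it does not.

We next give an i.i.d. representation of $\hat F_E$.

**Theorem 3.2.** *Let $s>d/4$ and fix $P\in\mathcal P$ with $\delta(P)>0$. Then $\|\mathcal K\|<1$ and, uniformly in $t\in\mathbb R$,*
$$\hat F_E(t)-F(t)=\frac1n\sum_{i=1}^n\varphi_t^*(X_i,\varepsilon_i)+o_P(n^{-1/2}),$$
*where*
$$\varphi^*_t(x,\cdot)=\alpha_t-\langle\alpha_t,e_{\lambda(x)}\rangle e_{\lambda(x)},\qquad \alpha_t=(I-\mathcal K)^{-1}\chi_t .$$
*We take the version for which $\varphi_t^*-U_t$ is continuous in $t$.*

**Corollary 3.1.** *Under the conditions of Theorem 3.2, $\sqrt n(\hat F_E-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process with covariance*
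$$\langle\chi_t,(I-\mathcal K)^{-1}\chi_{t'}\rangle .$$
*The estimator is regular and semiparametrically efficient in the model of all laws satisfying (1.1) and (A1)–(A3) for some $B$.*

If the power curve were known, the efficient covariance would be $\langle\chi_t,\chi_{t'}\rangle$. The cost of not knowing it is therefore the resolvent of the trace-one operator $\mathcal K$. The next two theorems describe what happens as identification weakens.

**Theorem 3.3.** *Let $s>d/4$. Uniformly over $P\in\mathcal P$:*

*(i) $\|\hat F_A-F\|_\infty=O_P\big(\Delta_n(\delta(P))\big)$.*

*(ii) Choose $x_0$ with $\lambda(x_0)=E\lambda(X)$, and put $F_\gamma(t)=\Phi_{t,\gamma}(G_{x_0})$, so that $F_\beta=F$. Then $\|\hat F_A-F_{\hat\gamma}\|_\infty=O_P(n^{-1/2})$.*

Thus only one scalar feature of $F$ is hard to estimate. When $\delta=0$, part (ii) gives $\sqrt n$-convergence to the identified set.

**Theorem 3.4.** *Fix $s,d$ and any integer $q\ge6$ in (A3). There are $B_0,\delta_0,c>0$ such that, for $B\ge B_0$, all large $n$ and all $0\le\delta\le\delta_0$,*
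$$\inf_{\check F}\ \sup_{P\in\mathcal P:\ \delta(P)\ge\delta}P\big(\|\check F-F\|_\infty\ge c\,v_n\big)\ge\tfrac14,$$
*where the infimum is over all estimators, and*

*(i) $v_n=\Delta_n(\delta)$ if $s>d/4$;*

*(ii) $v_n=n^{-4s/(4s+d)}$ if $s<d/4$.*

For $s>d/4$ there are three regimes. Above $\delta=n^{-s/(2s+d)}$ the rate is $1/(\delta\sqrt n)$. Between $\delta_*$ and that value it is $n^{-1}\delta^{-2-d/(2s)}$. At or below $\delta_*$, uniform consistency is impossible. The case $s=d/4$ and the exact rate for $s<d/4$ are not settled here.

## 4 Proofs

### 4.1 Auxiliary results

The four propositions in this section are proved in Appendix A.

**Proposition 4.1.** *(i) For $v\in(0,1)$, the map $\lambda\mapsto T_\lambda(v)$ is a bijection from $\mathbb R$ onto $(0,1)$ with negative derivative.*

*(ii) Let $0<\beta<\beta'<1$ and $0<\gamma<1$. Put $v=T_\lambda^{-1}(\beta)$ and $v'=T_\lambda^{-1}(\beta')$, define $\mu$ by $T_\mu(v)=\gamma$, and set $A(\lambda,\gamma)=T_\mu(v')$. Then*
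$$\partial_\lambda A=-(\gamma-\beta)\,k,$$
*where $k$ is a smooth, strictly positive function of $(\lambda,\gamma,\beta,\beta')$.*

Write $r(x)=r(G_x)=T_{\lambda(x)}^{-1}(\beta)$ and $H_\gamma(x)=\int_0^{\lambda(x)}k\,d\lambda$. Then
$$\Psi_\gamma(G_x)=A(\lambda(x),\gamma)=A(0,\gamma)-(\gamma-\beta)H_\gamma(x). \tag{4.1}$$

For $P\in\mathcal P$ and $\gamma\in\Gamma$, all arguments of $k$ stay in a compact set. So $r$ and $H_\gamma$ are increasing functions of $\lambda(x)$ with slopes in $[c,C]$. Expressing covariances through two independent copies of $X$ gives
$$c\delta\le\mathrm{sd}(r)\le C\delta,\qquad \mathrm{sd}(H_\gamma)+\mathrm{sd}(\partial_\gamma H_\gamma)\le C\delta,\qquad \mathrm{Cov}(r,H_\gamma)\ge c\delta^2. \tag{4.2}$$

In the rest of this subsection, $s>d/4$ and $P\in\mathcal P$. Propositions 4.2 and 4.3 hold uniformly over $\mathcal P$. The symbols $\mathrm{sd}$, $\mathrm{Cov}$ and $\|\cdot\|_2$ refer to a new observation, with estimated functions held fixed.

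Let $\mathcal F$ consist of $r$, $\Psi_\gamma$ and $\Phi_{t,\gamma}$, for $\gamma\in\Gamma$ and $t\in\mathbb R$. By Lemma 2, their first derivatives involve only point evaluations. We may therefore define
$$\iota(\Theta)=D\Theta(G_X)[1(W\le\cdot)-G_X],\qquad \xi^\circ(\Theta)=\Theta(G_X)+\iota(\Theta).$$

**Proposition 4.2.** *Let $z$ be a function computed from $I_0\cup I_3$.*

*(i) Uniformly over $\Theta\in\{r\}\cup\{\Psi_\gamma:\gamma\in\Gamma\}$,*
$$\mathrm{cov}_N(z,\xi(\Theta))-\mathrm{Cov}(z,\Theta(G_X))=O_P(n^{-1/2})\,\mathrm{sd}(z).$$

*(ii) Uniformly over $\Theta\in\mathcal F$, and over any $O(\log n)$ such functions with $|z|\le1$,*
$$P_N[z\{\xi(\Theta)-\xi^\circ(\Theta)\}]=O_P(n^{-1/2-c}),\qquad P_N\{\xi(\Theta)-\xi^\circ(\Theta)\}^2=O_P(n^{-c}).$$

*(iii) The functions $\xi^\circ(\Theta)$ are uniformly bounded, have $L^2$ bracketing numbers at most $(C/\epsilon)^C$, and are $\frac12$-Hölder in $(t,\gamma)$ as elements of $L^2$.*

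Comparing the criterion in (2.5) at $\hat\gamma$ and at $\beta$, we obtain from (4.1) and part (i) that
$$|\hat\gamma-\beta|\ \inf_{\gamma\in\Gamma}|\mathrm{Cov}(z,H_\gamma)|=O_P(n^{-1/2})\,\mathrm{sd}(z). \tag{4.3}$$

**Proposition 4.3.** *For any deterministic mesh $h\in[h_*,1]$, we can write $z_h=r+b_h+\eta_h$. Here $\|b_h\|_\infty\le Ch^s$ with probability tending to one, and*
$$\|\eta_h\|_2=O_P\big((nh^d)^{-1/2}\big),\qquad |\mathrm{Cov}(\eta_h,r)|+\sup_\gamma|\mathrm{Cov}(\eta_h,H_\gamma)|=O_P(\delta n^{-1/2}).$$

Now suppose $\delta>0$. Put $\iota_t=\iota(\Phi_{t,\beta})$ and $D_t(x)=\partial_\gamma\Phi_{t,\beta}(G_x)$, and define
$$\psi=-\frac{(r-Er)\,\iota(\Psi_\beta)}{\mathrm{Cov}(r,\partial_\gamma\Psi_\beta(G_X))},\qquad \varphi_t=\iota_t+(ED_t)\psi,$$
$$\zeta_j=(1_{C_j}-E1_{C_j})\iota_{t_j}+\mathrm{Cov}(1_{C_j},D_{t_j})\psi .$$
The denominator is nonzero by (4.1) and (4.2). These functions all belong to $\mathcal L=\{\eta\in L^2(P):E(\eta\mid X)=0\}$.

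Let $\mathcal T\subset\mathcal L$ consist of the functions
$$\eta=\alpha(\varepsilon)+(\mathsf S\omega_X)(\varepsilon), \tag{4.4}$$
where $\alpha\in L^2(F)$ is centred and $\omega_x\in\mathcal V_{\lambda(x)}$ has square-integrable values at $0,\beta,1$. By changing $\omega_x$ by a fixed affine function, we always arrange that $\langle\alpha,U_0\rangle=\langle\alpha,U_1\rangle=0$.

**Proposition 4.4.** *Let $\delta>0$.*

*(i) $\mathcal T$ is the orthogonal complement of $\{\zeta_j:j\ge1\}$ in $\mathcal L$.*

*(ii) For $\eta$ as in (4.4), $E(\eta\varphi_t)=\langle\alpha,U_t\rangle$.*

*(iii) $\|\mathcal K\|<1$, and the projection of $\varphi_t$ on $\mathcal T$ is $\varphi_t^*$.*

*(iv) The map $t\mapsto\varphi_t-U_t(\varepsilon)$ is continuously differentiable into $L^2(P)$ and vanishes for large $|t|$.*

### 4.2 Proofs of the main results

**Proof of Theorem 3.1.** Choose four levels at which $F$ has distinct quantiles, and use them in place of the levels $j/5$. Quantiles commute with continuous increasing maps, so (2.1) and (4.1) remain valid.

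Consider a second normalized representation of the same law, and let $\gamma$ be its value of $\beta$. It has the same $a$ and $b$, and its error is $R_{G_X,\gamma}(W)$. This error is independent of $X$, so its conditional quantile $\Psi_\gamma(G_X)$ is almost surely constant. By (4.1), either $\gamma=\beta$ or $\lambda(X)$ is constant. If $\gamma=\beta$, the two errors and the two power curves coincide. This proves (i).

If $\lambda(X)$ is constant, then $V=(W-a(X))/b(X)$ is independent of $X$. For every $\mu\in\mathbb R$, the error $T_\mu(V)$ and the power $\mu/b(x)$ give a representation. By Proposition 4.1(i), these correspond bijectively to the values $\gamma\in(0,1)$. This proves (ii).

If there are three support points, normalize them to $0,\beta,1$. Given $\gamma\in(0,1)$, choose $\mu(x)$ with $T_{\mu(x)}(T_{\lambda(x)}^{-1}(\beta))=\gamma$. The new error takes the values $0,\gamma,1$, with probabilities not depending on $x$. ∎

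**Proof of Theorem 3.2.** By (A.1) and Lemma 2, $\|z-r\|_\infty=O_P(n^{-c})$. Hence (4.2) and (4.3) give $\hat\gamma-\beta=O_P(n^{-1/2})$.

With probability tending to one, the covariance in (2.5) has opposite signs at the ends of $\Gamma$. It then vanishes at $\hat\gamma$, so $P_N\hat\psi=0$. In this equation replace $\xi$ by $\xi^\circ$, using Proposition 4.2(ii). The function $\xi^\circ(\Psi_\gamma)$ has two bounded derivatives in $\gamma$, and $\xi^\circ(\Psi_\beta)=\beta'+\iota(\Psi_\beta)$. A Taylor expansion therefore gives
$$\hat\gamma-\beta=P_N\psi+O_P(n^{-1/2-c}).$$

Next apply Lemma 3 to the increments $\xi^\circ(\Phi_{t,\gamma})-\xi^\circ(\Phi_{t,\beta})$ with $|\gamma-\beta|\le n^{-2/5}$, also after multiplication by $1_{C_j}$. Their conditional means given $X$ are $(\gamma-\beta)D_t+O(|\gamma-\beta|^2)$. Together with Proposition 4.2, this gives, uniformly in $t$ and $j\le J$,
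$$\hat F(t)-F(t)=P_N\varphi_t+O_P(n^{-1/2-c}),\qquad P_N\hat\zeta_j=P_N\zeta_j+O_P(n^{-1/2-c}).$$

The same results and (A.1) show that $\hat\varphi_t-\varphi_t$ and $\hat\zeta_j-\zeta_j$ are uniformly $O_P(n^{-c})$ in $L^2(P_N)$. By Lemma 3, all second moments in (2.6) are then within $O_P(n^{-c})$ of their population values. The inverse matrix has norm at most $J\le\log n$. Consequently, uniformly in $t$,
$$\hat F_E(t)-F(t)=P_N(\varphi_t-\Pi_J\varphi_t)+o_P(n^{-1/2}),\qquad \Pi_J=I-\Big(I+J\sum_{j\le J}\zeta_j\otimes\zeta_j\Big)^{-1}.$$

Let $\Pi$ be the projection on the closed span of the $\zeta_j$. The operators $\Pi_J$ are contractions and vanish on the orthogonal complement of that span. For $j\le J$,
$$\|(I-\Pi_J)\zeta_j\|_2^2\le E\big[\zeta_j\,(I+J\zeta_j\otimes\zeta_j)^{-1}\zeta_j\big]\le1/J .$$
Thus $\Pi_J\to\Pi$ strongly.

Both $\Pi_J$ and $\Pi$ annihilate $U_t(\varepsilon)\in\mathcal T$. Proposition 4.4(iv) and dominated convergence now yield
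$$E\sup_t\big|\sqrt N\,P_N(\Pi_J-\Pi)\varphi_t\big|\le\int\big\|(\Pi_J-\Pi)\,\partial_t(\varphi_t-U_t)\big\|_2\,dt\to0 .$$

By Proposition 4.4, $(I-\Pi)\varphi_t=\varphi_t^*$. Moreover, $t\mapsto\varphi_t^*-U_t$ is a square-integrable random element of the Sobolev space $H^1$ on a compact interval. That space embeds continuously in $\ell^\infty$. The Hilbert space central limit theorem, together with Donsker's theorem for $U_t$, shows that $\{\varphi_t^*\}$ is a Donsker class. Since $n-N=o(n)$, we may replace $P_N$ by the full-sample average. ∎

**Proof of Corollary 3.1.** Weak convergence follows from the Donsker property just proved. The covariance is
$$E(\varphi_t^*\varphi_{t'}^*)=\langle\alpha_t,(I-\mathcal K)\alpha_{t'}\rangle=\langle\chi_t,(I-\mathcal K)^{-1}\chi_{t'}\rangle .$$

For efficiency, perturb $f$ to $(1+\tau\alpha)f$, where $\alpha$ is smooth and orthogonal to $1,U_0,U_1$. Perturb $(a,b,\lambda)$ in smooth directions and the design density in bounded directions. For small $\tau$ these paths remain in the model. They are differentiable in quadratic mean, because $\sqrt f$ is Lipschitz with compact support.

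By the first paragraph of the proof of Proposition 4.4, their scores are dense in $\mathcal T\oplus L_0^2(P_X)$. Along them the derivative of $F(t)$ is $\langle\alpha,U_t\rangle$. Proposition 4.4(ii) and (iii) therefore identify $\varphi_t^*$ as the efficient influence function. An estimator that is asymptotically linear with this function is regular and efficient (van der Vaart, 1998, Lemma 25.23). The uniform remainder gives the same conclusion in $\ell^\infty(\mathbb R)$. ∎

**Proof of Theorem 3.3.** We first show that
$$\hat\gamma-\beta=O_P(\Delta_n(\delta)). \tag{4.5}$$
For any fixed $M$, this is trivial when $\delta\le M\delta_*$, since $\Delta_n(\delta)$ is then bounded below.

Let $\delta>M\delta_*$. We have $(nh_*^{d/2})^{-1}\asymp\delta_*^2$ and $\delta_*\sqrt n\to\infty$. Propositions 4.2(i) and 4.3 therefore give
$$\hat\delta^2=\mathrm{sd}(r)^2+O_P(\delta\delta_*+\delta_*^2).$$
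By taking $M$ large, the event $\frac12\le\hat\delta/\mathrm{sd}(r)\le2$ has probability as close to one as we wish. On this event, $\hat h$ belongs to a deterministic set of boundedly many meshes, each satisfying $h^s\asymp c_0\delta$.

For each such mesh, if $c_0$ is small enough, (4.2) and Proposition 4.3 give
$$\inf_\gamma\mathrm{Cov}(z_h,H_\gamma)\ge c\delta^2-Ch^s\delta-O_P(\delta n^{-1/2})\ge c\delta^2/2$$
with probability tending to one. Also $\mathrm{sd}(z_h)=O_P(\delta+(nh^d)^{-1/2})$. Inserting these bounds in (4.3), and taking a union bound over the meshes, proves (4.5).

Proposition 4.2 and Lemma 3 give
$$\sup_{t,\gamma}\big|P_N\xi(\Phi_{t,\gamma})-E\Phi_{t,\gamma}(G_X)\big|=O_P(n^{-1/2}). \tag{4.6}$$
By (2.2) and Lemma 2, $|\Phi_{t,\gamma}(G_x)-F(t)|\le C|\gamma-\beta|$. Part (i) follows.

For (ii), note that $\Phi_{t,\gamma}(G_x)=F(T_\lambda(T_\mu^{-1}(t)))$, where $\lambda=\lambda(x)$ and $\mu$ is a smooth function of $(\lambda,\gamma)$. On the interval of values taken by $\lambda(x)$, this expression is locally constant unless $T_\mu^{-1}(t)$ lies in a fixed bounded set. It therefore has bounded third derivatives in $(\lambda,\gamma)$.

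At $\gamma=\beta$ it does not depend on $\lambda$, so its second derivative in $\lambda$ is $O(|\gamma-\beta|)$. Expanding around $E\lambda(X)$ gives
$$|E\Phi_{t,\gamma}(G_X)-F_\gamma(t)|\le C\delta^2|\gamma-\beta| .$$
Finally, $\delta^2\Delta_n(\delta)\le\delta n^{-1/2}+\delta_*^2\le Cn^{-1/2}$, because $s>d/4$. Combine this with (4.5) and (4.6). ∎

**Proof of Theorem 3.4.** We construct pairs of priors on the stated class, with $F$ fixed under each prior. By Le Cam's two-point argument, it suffices to separate the two values of $F$ by $cv_n$ while keeping the Hellinger distance between the two laws of the sample below $1/2$. Throughout, $X$ is uniform, and $V$ is independent of $X$ with density $f_V(v)\propto\{v(1-v)\}^q$ on $[0,1]$.

*Part (i).* The classes are nested, so we may assume $\delta\ge\delta_*$. For a small number $\tau$ and a small function $u$, let
$$W=T_{\tau+u(X)}^{-1}(T_\tau(V)).$$
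This satisfies (1.1) with $\theta=\tau+u$. The normalized error law $F^\tau$ does not depend on $u$. Its $2/5$-quantile has a nonzero derivative in $\tau$ by Proposition 4.1(i), so $\|F^\tau-F^0\|_\infty\ge c|\tau|$.

The normalized parameters $a,b,\lambda$ are smooth functions of $(\tau,u)$. Since $\lambda=(\tau+u)b$, we have $\partial_u\lambda\ge c$ near the origin.

Cut $[0,1]^d$ into cubes of side $h\asymp\delta^{1/s}$. On cube $j$, with corner $x_j$, put
$$u(x)=C_1\delta\,\varsigma_j\,\phi((x-x_j)/h),\qquad \varsigma_j=\pm1,$$
where $\phi\ne0$ is smooth, is supported in $(0,1)^d$ and has integral zero. For suitable $C_1,B_0,\delta_0$, all these laws belong to $\mathcal P$ and have $\delta(P)\ge\delta$.

The map $T_\tau^{-1}\circ T_{\tau+u}$ is a smooth diffeomorphism of $[0,1]$ fixing both endpoints. Hence the conditional density of $W$, divided by $f_V$, has the form
$$\ell(w,\tau,u)=1+u\,p(w,\tau,u),$$
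where $p$ is smooth up to the endpoints and $\int pf_V\,dw=0$.

For fixed signs, the squared Hellinger distance between the samples at $\tau$ and at $0$ is at most $Cn\tau^2\delta^2$. Taking $\tau=c/(\delta\sqrt n)$ proves (i) when $\delta\ge n^{-s/(2s+d)}$.

For smaller $\delta$, take independent uniform signs and condition on the design. A cube containing $\mathsf n$ points has mixture density, relative to $f_V^{\otimes\mathsf n}$,
$$M_\tau=\tfrac12\prod_i\ell(w_i,\tau,u_i)+\tfrac12\prod_i\ell(w_i,\tau,-u_i).$$
The arithmetic–geometric mean inequality gives $M_0\ge(1-C\delta^2)^{\mathsf n}$.

Expand $M_\tau-M_0$ over subsets of the points. Terms for different subsets are orthogonal. A term involving $j\ge2$ points is bounded by $|\tau|j(C\delta)^j$. A one-point term is bounded by $C|\tau|\delta^2$, because its first-order parts cancel. The squared Hellinger distance within the cube is therefore at most
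$$e^{C\mathsf n\delta^2}\tau^2\Big\{C\mathsf n\delta^4+\sum_{j\ge2}\binom{\mathsf n}jj^2(C\delta)^{2j}\Big\}\le C\tau^2\delta^4\mathsf n^2e^{C\mathsf n\delta^2}.$$
Here $\mathsf n$ is binomial with mean $nh^d\ge c$, and $nh^d\delta^2\le C$. Taking expectations and summing over cubes gives the bound $C\tau^2\delta^4n^2h^d$. We may thus take $\tau=c/(n\delta^{2+d/(2s)})$.

*Part (ii).* Let $h=n^{-2/(4s+d)}$, so that $nh^d\to0$, and let $\tau=c_1h^s$ with $c_1$ small.

We first build a random function whose marginal law does not depend on $x$. Take a smooth, compactly supported $\phi\ge0$ that is positive on $[0,1]^d$. Take i.i.d. variables $\varsigma_j$, $j\in\mathbb Z^d$, with a smooth, compactly supported density. Put $\Xi(y)=\sum_j\varsigma_j\phi(y-j)$, let $\mathsf G_y$ be its distribution function, and set
$$u(x)=\tau\big\{2\,\mathsf G_{x/h}(\Xi(x/h))-1\big\}.$$
Conditioning on all but one $\varsigma_j$ shows that $\mathsf G_y(v)$ is smooth in $(y,v)$. It is also periodic in $y$. Hence $u$ has uniformly bounded Hölder norm of order $s$. Each $u(x)$ is uniform on $[-\tau,\tau]$, and the values of $u$ on sets more than $Ch$ apart are independent.

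Let $\varepsilon\sim F^0$, the normalized law of $V$, with density $f$. Let $\lambda_0(x)$ be a small fixed positive multiple of the first coordinate of $x$. We compare
$$T_{\lambda_0(X_i)}(W_i)=\varepsilon_i+u(X_i)\qquad\text{and}\qquad T_{\lambda_0(X_i)}(W_i)=\varepsilon_i+u_i',$$
where the $u_i'$ are i.i.d. uniform on $[-\tau,\tau]$. For large $n$ and suitable $B_0,\delta_0$, both constructions lie in $\mathcal P$ and have $\delta(P)\ge\delta_0$.

In the first construction the error law is $F^0$. In the second, before normalization, each quintile $t$ moves by $-\tau^2(f'/f)(t)/6+o(\tau^2)$. In the coordinate $y=v-\frac12$, the score $f'/f$ is proportional to $y/(\frac14-y^2)$. Its chord through the outer quintiles meets its graph only at those points and at $y=0$. So the shift is not affine at $0,\beta,1$. The normalized value of $\beta$ therefore moves by order $\tau^2$, and the two error laws are at distance at least $c\tau^2\asymp v_n$.

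Condition on the design and join points at distance at most $Ch$. The connected components are independent under both constructions, and isolated points have identical laws.

Consider a component of size $\mathsf n\ge2$. For a shift vector $u$ with entries bounded by $\tau$, put $p_u(e)=\prod_if(e_i-u_i)$ and $S_u=-\sum_iu_i(f'/f)(e_i)$. Since $\sqrt f$ is $C^2$ with compact support,
$$\sqrt{p_u}=\sqrt{p_0}\,(1+S_u/2)+O(\mathsf n^2\tau^2)\quad\text{in }L^2(\mathbb R^{\mathsf n}).$$
Now let $u$ be random and centred, and take root mean squares over $u$. Minkowski's inequality gives
$$\sqrt{E_up_u}=\sqrt{p_0}\,(1+E_uS_u^2/4)^{1/2}+O(\mathsf n^2\tau^2)=\sqrt{p_0}+O(\mathsf n^2\tau^2),$$
where we used $\int(f'/f)^4dF<\infty$. This applies to both constructions, so the component contributes at most $C\mathsf n^4\tau^4$ to the squared Hellinger distance.

Counting spanning trees, the expected number of components of size $\mathsf n$ is at most
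$$\binom n{\mathsf n}\mathsf n^{\mathsf n-2}(Ch^d)^{\mathsf n-1}\le n(Cnh^d)^{\mathsf n-1}.$$
The total squared distance is thus at most $Cn^2h^d\tau^4=Cc_1^4$, which is small. ∎

## Appendix A. Proof of the auxiliary results

**Proof of Proposition 4.1.** Put $u_\lambda=-\partial_\lambda T_\lambda/T_\lambda'$, so that $u_\lambda(0)=u_\lambda(1)=0$. Since $\log T_\lambda'(v)-\lambda v$ does not depend on $v$, differentiation gives
$$u_\lambda''+\lambda u_\lambda'=-1 .$$
Thus $u_\lambda''(v)$ is a constant multiple of $e^{-\lambda v}$. The constant is negative, as one sees at a zero of $u_\lambda'$. Hence, on $(0,1)$,
$$u_\lambda(v)=c_\lambda\int_0^1\mathcal G(v,y)e^{-\lambda y}dy>0,\qquad \mathcal G(v,y)=\min(v,y)\{1-\max(v,y)\}.$$
This gives (i), since $T_\lambda(v)$ tends to $1$ as $\lambda\to-\infty$ and to $0$ as $\lambda\to\infty$.

Fix $v<v'$ and put $S(\lambda)=u_\lambda(v')/u_\lambda(v)$. The ratio $\mathcal G(v',y)/\mathcal G(v,y)$ is constant on $(0,v]$, strictly increasing on $[v,v']$ and constant on $[v',1)$. So the density proportional to $\mathcal G(v',y)e^{-\lambda y}$ has a strictly larger mean than the one proportional to $\mathcal G(v,y)e^{-\lambda y}$. The difference of these means is $-(\log S)'(\lambda)$. Therefore $S'<0$.

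Now let $v,v',\mu$ vary with $\lambda$ as in (ii). Implicit differentiation gives
$$\frac{dv}{d\lambda}=u_\lambda(v),\qquad \frac{dv'}{d\lambda}=u_\lambda(v'),\qquad \frac{d\mu}{d\lambda}=\frac{u_\lambda(v)}{u_\mu(v)} .$$
It follows that $\partial_\lambda A=T_\mu'(v')u_\lambda(v)\{S(\lambda)-S(\mu)\}$. Since $\gamma-\beta=T_\mu(v)-T_\lambda(v)$, the claim holds with
$$k=T_\mu'(v')\,u_\lambda(v)\,\frac{S(\mu)-S(\lambda)}{T_\mu(v)-T_\lambda(v)} .$$
The last factor is a ratio of two smooth, strictly negative divided differences, including at $\mu=\lambda$. ∎

**Proof of Proposition 4.2.** We use the norm $\|\cdot\|$ of Lemma 2. Let $\bar G_x=E(Z\mid X=x)$. The function $G_x$ has $q$ bounded derivatives, and its derivatives of order at most five are $s$-Hölder in $x$. In particular,
$$\|\bar G_x-G_x\|\le Cg^{q-5}\le C/n,\qquad \|Z_i-G_x\|\le Cn^{5\nu}.$$
By Lemma 1, with probability tending to one,
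$$\sup_x\|\hat G_0(x)-G_x\|\le\rho_n:=n^{-s/(2s+d)+6\nu},\qquad \max_l\sup_x\|\hat G_l(x)-G_x\|\le n^{-9\nu}. \tag{A.1}$$
By (2.3), both $\rho_n^3$ and $h_1^{2s}$ are at most $n^{-1/2-\nu}$, and $\rho_n^2\le\delta_*$.

*Bias.* Put $d_l(x)=\hat G_l(x)-\bar G_x$. Take the expectation of (2.4) given $X=x$ and the auxiliary samples. The two quadratic terms combine to
$$\tfrac12D^2\Theta(\hat G_0)[d_0,d_0]-\tfrac12D^2\Theta(\hat G_0)[d_1,d_2].$$
By Taylor's formula, the conditional mean of $\xi(\Theta)$ is therefore
$$\Theta(G_x)-\tfrac12D^2\Theta(\hat G_0)[d_1,d_2]+O(n^{-1/2-\nu}).$$

Condition on $I_0$, on $I_3$ and on the covariates in $I_1\cup I_2$. Then $d_1$ and $d_2$ are independent of each other and independent across cubes. By Lemma 1, for $l=1,2$,
$$\|Ed_l(x)\|\le C(h_1^s+n^{-1}),\qquad E\|d_l(x)\|^2\le C(h_1^{2s}+n^{-20\nu}\log n).$$
So $\int z\,D^2\Theta(\hat G_0)[d_1,d_2]\,dP_X$ has mean of absolute value at most $Cn^{-1/2-\nu}\|z\|_2$. Applying the Cauchy–Schwarz inequality in each cube, its variance is at most
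$$Ch_1^d\,(h_1^{4s}+n^{-40\nu}\log^2n)\|z\|_2^2\le Cn^{-1-2\nu}\|z\|_2^2 .$$

By Lemma 2, the same bounds hold after applying $\partial_t$, $\partial_\gamma$ or $\partial_t\partial_\gamma$. The supremum of a function on a rectangle is bounded by a constant times the sum of the $L^1$ norms of the function and these derivatives. Hence
$$\sup_{\Theta\in\mathcal F}\big|P[z\{\xi(\Theta)-\Theta(G_X)\}]\big|=O_P(n^{-1/2-\nu})\|z\|_2, \tag{A.2}$$
where $P$ integrates over a new observation.

*Part (i).* We may centre $z$. On the event (A.1), Lemma 2 gives
$$\xi(\Theta)=\Theta(G_X)+D\Theta(G_X)[Z-G_X]+O(n^{-4\nu}). \tag{A.3}$$
Since $Z$ is bounded in supremum norm, $\xi(\Theta)$ is bounded. The same holds for $\partial_\gamma\xi(\Psi_\gamma)=\xi(\partial_\gamma\Psi_\gamma)$.

Thus $(P_N-P)[z\xi(\Theta)]$ and its derivative in $\gamma$ have conditional variances at most $C\,\mathrm{sd}(z)^2/n$. Integrating the derivative gives uniformity in $\gamma$. Also $P_Nz\cdot P_N\xi(\Theta)=O_P(n^{-1/2})\,\mathrm{sd}(z)$. With (A.2), this proves (i).

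*Part (iii).* By Lemma 2, $\xi^\circ(\Theta)$ is bounded and Lipschitz in $(t,\gamma)$, apart from the term $1\{R_{G_X,\gamma}(W)\le t\}$. The variable $R_{G_X,\gamma}(W)$ is Lipschitz in $\gamma$ and has a bounded density. This gives the Hölder property, and a parameter grid of mesh $\epsilon^2$ gives brackets of size $C\epsilon$.

*Part (ii).* The difference $Z(w)-1(W\le w)$ is bounded and vanishes unless $|W-w|\le g$. By (A.3), $\|\xi(\Theta)-\xi^\circ(\Theta)\|_2\le Cn^{-\nu/2}$. Moreover, $\xi(\Theta)$ is Lipschitz in $(t,\gamma)$ with constant at most $Cn$.

Lemma 3, applied conditionally, now gives
$$E\sup_\Theta\big|(P_N-P)[z\{\xi(\Theta)-\xi^\circ(\Theta)\}]\big|\le Cn^{-1/2-\nu/2}\sqrt{\log n}.$$
This bound and (A.2) both come from conditional moment bounds, so they may be summed over $O(\log n)$ functions $z$. Applying Lemma 3 to the squared differences gives the last assertion. ∎

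**Proof of Proposition 4.3.** On the first event in (A.1), the responses defining $z_h$ are bounded. Their conditional means are $r(X_i)+O(\rho_n^2+n^{-1})=r(X_i)+O(h^s)$.

Let $r+b_h$ be the expectation of $z_h$ given $I_0$ and the covariates in $I_3$. Lemma 1 gives the bounds on $b_h$ and $\|\eta_h\|_2$. For any fixed $H\in L^2(P_X)$, it also gives
$$\mathrm{Var}\Big(\int\eta_hH\,dP_X\Big)\le\frac C{nh^d}\sum_{\text{cubes }\mathcal C}\Big(\int_{\mathcal C}|H|\,dP_X\Big)^2\le\frac Cn\|H\|_2^2 .$$
Apply this to the centred versions of $r$, $H_\gamma$ and $\partial_\gamma H_\gamma$, use (4.2), and integrate over $\gamma$. ∎

**Proof of Proposition 4.4.** Let $R(w)=T_\lambda((w-a)/b)$. As functions of $t=R(w)$, its derivatives in $(a,b,\lambda)$ span the same space as $1$, $t$ and $(1+\kappa t)\log(1+\kappa t)$, with the last function replaced by $t^2$ when $\kappa=0$. This space is $\mathcal V_\lambda$.

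Every non-affine member of $\mathcal V_\lambda$ is strictly convex or strictly concave. So there is a Lagrange basis $\ell_0(x,\cdot),\ell_\beta(x,\cdot),\ell_1(x,\cdot)$ of $\mathcal V_{\lambda(x)}$ for the nodes $0,\beta,1$.

Suppose $G_x$ is perturbed in the direction $H$, and $R$ in the direction $\omega\circ R$. Then $G_x(R^{-1}(t))$ has derivative $H(R^{-1}(t))-f(t)\omega(t)$. For $\Phi_{t,\beta}$ this derivative vanishes at the three nodes, which determines $\omega$. A change of $\gamma$ alone corresponds to $H=0$ and $\omega=\ell_\beta$. Therefore
$$\iota_t=U_t(\varepsilon)-f(t)\sum_{e\in\{0,\beta,1\}}\ell_e(X,t)\frac{U_e(\varepsilon)}{f(e)},\qquad D_t(x)=-f(t)\ell_\beta(x,t). \tag{A.4}$$
This proves (iv). Differentiating the identity $\Phi_{\Psi_\gamma(G),\gamma}(G)=3/5$ also gives
$$\iota(\Psi_\beta)=-\iota_{\beta'}/f(\beta'),\qquad \partial_\gamma\Psi_\beta(G_x)=\ell_\beta(x,\beta').$$

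For $\eta\in\mathcal L$, put $M_t(x)=E(\eta\iota_t\mid X=x)+D_t(x)E(\eta\psi)$. Then
$$E(\eta\varphi_t)=EM_t(X),\qquad E(\eta\zeta_j)=\mathrm{Cov}(1_{C_j},M_{t_j}).$$

Let $\eta$ have the form (4.4). Since $\langle\mathsf S\omega,U_t\rangle=f(t)\omega(t)$, (A.4) gives
$$E(\eta\iota_t\mid X=x)=\langle\alpha,U_t\rangle-f(t)\ell_\beta(x,t)\langle\alpha,U_\beta\rangle/f(\beta).$$
Taking $t=\beta'$ yields $E(\eta\psi)=-\langle\alpha,U_\beta\rangle/f(\beta)$. Hence $M_t(x)=\langle\alpha,U_t\rangle$ for all $x$. This proves (ii) and shows that $\eta$ is orthogonal to every $\zeta_j$.

Conversely, let $\eta\in\mathcal L$ be orthogonal to every $\zeta_j$. Then $M_t(X)$ is almost surely constant for each rational $t$. By (A.4),
$$M_t(x)=\langle\eta(x,\cdot)-\mathsf S\omega_x,\ U_t\rangle$$
for some $\omega_x\in\mathcal V_{\lambda(x)}$ with square-integrable values at the nodes. The functions $U_t$ with rational $t$ span a dense subspace of the centred functions in $L^2(F)$. So $\eta(x,\cdot)-\mathsf S\omega_x$ does not depend on $x$. Thus $\eta\in\mathcal T$, which proves (i).

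The operator $\mathcal K$ is positive with trace one. If its norm were one, then $e_{\lambda(X)}$ would be almost surely constant up to sign. The spaces $\mathcal V_{\lambda(X)}$ would then agree on $[0,1]$. Comparing second derivatives shows that this forces $\delta=0$. Hence $\|\mathcal K\|<1$.

The identity $\langle\mathsf S\omega,U_t\rangle=f(t)\omega(t)$ shows that $\chi_t\in\mathcal H$. So $\varphi_t^*$ is well defined and belongs to $\mathcal T$. For each $x$, it is orthogonal to $\mathsf S\mathcal V_{\lambda(x)}$. For $\eta$ as in (4.4), we thus have
$$E(\eta\varphi_t^*)=\langle\alpha,(I-\mathcal K)\alpha_t\rangle=\langle\alpha,\chi_t\rangle=\langle\alpha,U_t\rangle=E(\eta\varphi_t).$$
This proves (iii). ∎

## Appendix B

Three standard tools were used above.

**Lemma 1.** *Assume (A1), and compute the smoother of mesh $h$ from $n'\le n$ observations, where $n'h^d\ge n^c$. With probability tending to one, each cube contains at most $Cn'h^d$ points, and the smoother has weights $\pi_i(x)$ with the following properties. They vanish outside the cube containing $x$, are bounded by $C/(n'h^d)$, and reproduce polynomials of degree less than $s$.*

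*Given such a design, let $V_i$ be independent, centred elements of a Hilbert space with norm at most $M$. Then*
$$E\Big\|\sum_i\pi_i(x)V_i\Big\|^2\le\frac{CM^2}{n'h^d},\qquad \sup_x\Big\|\sum_i\pi_i(x)V_i\Big\|^2\le\frac{CM^2\log n}{n'h^d},$$
*the second bound holding with probability tending to one.*

*Proof.* Rescale each cube to $[0,1]^d$. By (A1), the population Gram matrix of the monomials, divided by $h^d$, has eigenvalues in $[c,C]$. Bernstein's inequality and a union bound give the same property for all empirical Gram matrices, and they bound the counts. This proves the claims about the weights.

The second-moment bound follows from independence. Each cube has a bounded number of fitted coefficients. Applying the bounded differences inequality to their norms, and then a union bound, gives the last claim. ∎

**Lemma 2.** *Assume (A2) and (A3). Consider functions $G$ equal to $0$ below $-B-1$ and to $1$ above $B+1$, and measure their differences in the Sobolev norm $\|\cdot\|$ of $H^5(\mathbb R)$.*

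*For some $c>0$, the functionals in $\mathcal F$ are defined whenever $\|G-G_x\|\le c$. There they have uniformly bounded derivatives of order at most four in $(G,t,\gamma)$. The first derivatives in direction $H$ of $r$, $\Psi_\gamma$ and $\partial_\gamma\Psi_\gamma$ are bounded linear combinations of the values $H(Q_j)$. The same holds for $\Phi_{t,\gamma}$, with the additional term $H(R_{G,\gamma}^{-1}(t))$. Finally, $\Phi_{t,\gamma}$ is identically $0$ or $1$ when $|t|\ge C$.*

*Proof.* The space $H^5$ embeds in $C^4$, so the map $(G,w)\mapsto G(w)$ is $C^4$. The function $G_x$ is monotone and has derivative at least $c$ on a fixed neighbourhood of $[Q_1,Q_4]$. Hence nearby functions $G$ cross each level $j/5$ exactly once. By the implicit function theorem, $Q_j$ is $C^4$ with bounded derivatives, and $DQ_j[H]=-H(Q_j)/G'(Q_j)$.

By Proposition 4.1(i), $R_{G,\gamma}$ depends smoothly on $(Q_1,Q_2,Q_4,\gamma)$, which ranges over a compact set. The functional $\Phi_{t,\gamma}$ is locally constant unless $R_{G,\gamma}^{-1}(t)\in[-B-1,B+1]$. The chain rule completes the proof. ∎

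**Lemma 3.** *Let a class of functions $\phi$ be uniformly bounded by $C$, with $L^2$ norms at most $\epsilon_0\le1$ and bracketing numbers at most $(A/\epsilon)^C$, where $A\ge3$. Then, for a constant $C'$ depending only on $C$,*
$$E\sup_\phi\big|\sqrt N(P_N-P)\phi\big|\le C'\Big\{\epsilon_0\sqrt{\log(A/\epsilon_0)}+N^{-1/2}\log(A/\epsilon_0)\Big\}.$$

This is Lemma 19.36 of van der Vaart (1998), with the bracketing integral evaluated.
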